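\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Ass}[Thm]{Assumption}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\tE}{\widetilde E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Best unbiased estimators for Cauchy linear models]{Locally best unbiased estimators for Cauchy linear models via a duality with the exponential distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
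We consider $n$ independent Cauchy observations whose locations and scales are linear in the same covariates. We ask for the least variance, at a prescribed parameter value, of an estimator that is unbiased on the whole model. For holomorphic functions of the complex parameter and for their real parts, a Fourier isometry turns this problem into one for exponential observations, where a complete sufficient statistic solves it. For the coefficients, the least covariance is finite exactly under an explicit condition on the design. It is then half the Fisher information matrix of a weighted sum of exponential variables. If the largest leverage $h$ is less than $1/2$, its normalized trace is at most $1/(1-2h)$ times the Cram\'er--Rao value, in every dimension. For an i.i.d.\ sample of size $n\ge3$ with scale $\sigma$, the least variance is $2\sigma^2/(n-2)$ for both location and scale. It is attained by a closed-form mean which depends on the prescribed value, and no non-constant parametric function has a uniformly best unbiased estimator.
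\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The Lehmann--Scheff\'e theorem is the main source of exact optimality results for unbiased estimators. It requires a complete sufficient statistic. The Cauchy distribution is the standard example where none is available, because a sample cannot be reduced beyond its order statistics. See \cite{LC} for this background.

Barankin \cite{Bar} and Stein \cite{Ste} described the least variance at a given parameter value without assuming completeness. Their answer is an infinite-dimensional extremal problem, which can be expressed as a norm in a reproducing kernel Hilbert space \cite{JSH}. It is seldom solved explicitly outside exponential families, so one usually settles for the Cram\'er--Rao bound.

McCullagh \cite{McC} treated the location $\mu$ and the scale $\sigma$ of the Cauchy distribution as one complex number $\theta=\mu+\sigma i$. Akaoka, Okamura and Otobe \cite{AOO} showed that certain complex-valued quasi-arithmetic means are exactly unbiased for $\theta$. One of them, generated by a M\"obius transformation, reaches the Cram\'er--Rao bound $4\sigma^2/n$ asymptotically at one prescribed parameter value. This leaves open how small the variance can be for finite $n$, which estimator is best, and whether anything is lost by using holomorphic functions of the data.

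We answer these questions, both for i.i.d.\ samples and for linear models in which location and scale depend linearly on the same covariates. Our main result, Theorem \ref{dual}, transfers the Lehmann--Scheff\'e theorem to these models. The locally best unbiased estimator of a holomorphic function of the parameter is the Fourier transform of the best unbiased estimator in an \emph{exponential} regression model, and the two variances are equal. In particular, it is a holomorphic function of the data.

For the regression coefficients we obtain a theorem of Gauss--Markov type, in which the competitors are all unbiased estimators and the errors have no mean. Theorem \ref{GM} characterizes the designs for which a finite variance is possible, and gives the least covariance matrix for each of them. Theorem \ref{lev} compares this matrix with the Cram\'er--Rao bound. If the largest leverage $h$ is less than $1/2$, the ratio of the normalized traces lies between $1/(1-2/n)$ and $1/(1-2h)$. For an i.i.d.\ sample with $n\ge3$, the two ends coincide, and the attainable bound for $\theta$ is
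\[ \frac{4\sigma^2}{n-2}. \]
We also show that no unbiased estimator of $\mu$ or $\sigma$ from an i.i.d.\ sample has a finite $n$-th moment. The geometric mean of \cite{AOO} therefore has as many moments as possible. We are not aware of an earlier evaluation of the least variance, even in the i.i.d.\ case.

Optimality here is local. The estimators are unbiased everywhere, but they depend on the point at which the variance is minimized. For i.i.d.\ samples with $n\ge 3$ this cannot be avoided (Theorem \ref{all}). The lower bound for the location coefficients also has a global meaning: it bounds the maximum risk of every estimator, biased or not, even if the scales are known (Corollary \ref{minimax}).

\subsection{Framework}

Let $\HH$ be the open upper half-plane and $\overline\HH$ its closure. For $\theta\in\HH$, let $C(\theta)$ be the Cauchy distribution with density $\im(\theta)/(\pi|x-\theta|^2)$. Suppose that $f$ is holomorphic near $\overline\HH$ and that $|f(z)|\le C(1+|z|)^\kappa$ on $\overline\HH$ for some $\kappa<1$. The residue theorem gives
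\begin{equation}\label{res}
E[f(X)]=f(\theta),\qquad X\sim C(\theta).
\end{equation}
We write $u\cdot v=\sum_k u_kv_k$, without conjugation, and $\preceq$ for the positive semidefinite order. For a complex random variable, $\Var(V)=E|V-EV|^2$.

\begin{Ass}\label{ass}
The vectors $a_1,\dots,a_n$ span $\R^p$, and the open cone
$\Gamma:=\{\gamma\in\R^p: a_j\cdot\gamma>0\text{ for all }j\}$ is not empty.
\end{Ass}

This assumption is in force throughout. It holds for every design of full rank with an intercept. Let $A$ be the matrix with rows $a_j^\top$, and let $\Omega:=\R^p+i\Gamma$. The \emph{Cauchy linear model} is the family $(P_\zeta)_{\zeta\in\Omega}$, where under $P_\zeta$ the variables $X_j\sim C(a_j\cdot\zeta)$ are independent. With $\zeta=\beta+i\gamma$, this means that
\[ X_j=a_j\cdot\beta+(a_j\cdot\gamma)\,\varepsilon_j,\qquad 1\le j\le n, \]
for independent standard Cauchy variables $\varepsilon_j$. This is the linear location-scale model of \cite{KB} with Cauchy errors. Every ratio $dP_\zeta/dP_{\zeta'}$ is bounded, so finiteness of a moment does not depend on $\zeta$.

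We fix $\zeta_0=\beta_0+i\gamma_0\in\Omega$ and put $\theta_j^0=\mu_j+i\sigma_j:=a_j\cdot\zeta_0$. The symbols $P_0$, $E_0$ and $\Var_0$ refer to $\zeta_0$.

\begin{Def}
(i) An integrable statistic $V$ is \emph{unbiased} for a function $g$ on $\Omega$ if $E_\zeta[V]=g(\zeta)$ for all $\zeta\in\Omega$. It is \emph{locally best} at $\zeta_0$ if, in addition, $\Var_0(V)$ is finite and minimal among unbiased estimators. Estimators of real functions are taken to be real, and uniqueness is understood up to null sets.

(ii) The \emph{dual model} is the family $(Q_\eta)_{\eta\in\Gamma}$, where under $Q_\eta$ the variables $T_1,\dots,T_n$ are independent and exponential with rates $a_j\cdot\eta$. Its expectation is denoted by $\tE_\eta$. We put
\[ S:=\sum_{j=1}^nT_ja_j,\qquad \eta_0:=2\gamma_0, \]
and write $Q_0$ and $\tE_0$ when $\eta=\eta_0$.

(iii) Let $d$ be the least number of non-zero coordinates of $Av$ over $v\in\R^p\setminus\{0\}$. Let $d_+\ge d$ be the same minimum over those $v\neq0$ for which all coordinates of $Av$ are non-negative.
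\end{Def}

The cone $K:=A^\top[0,\infty)^n$ has interior points and contains no line. An inner normal $v$ to a facet of $K$ satisfies $Av\ge0$, and $Av$ has at least $p-1$ zeros. Hence $d_+\le n-p+1$.

\begin{Exa}\label{ex}
(i) For $p=1$ and $a_j=1$ we have an i.i.d.\ sample, and $d=d_+=n$.

(ii) For $p$ independent samples of size $m$, each with its own location and scale, the $a_j$ are coordinate vectors and $d=d_+=m$.

(iii) If any $p$ of the $a_j$ are linearly independent, then $d=d_+=n-p+1$.
\end{Exa}

Section 2 proves the duality, and Section 3 treats moments. Section 4 determines the least covariance of the coefficients and compares it with the Cram\'er--Rao bound. Section 5 deals with i.i.d.\ samples.

\section{Duality with the exponential distribution}

Let
\[ \lambda_j(z):=-i\bigl(z-\overline{\theta_j^0}\bigr)=\sigma_j-i(z-\mu_j). \]
For $f\in L^2(Q_0)$ and $x\in\R^n$, define
\begin{equation}\label{defF}
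\F f(x):=\int_{(0,\infty)^n}f(t)\prod_{j=1}^n\lambda_j(x_j)e^{-\lambda_j(x_j)t_j}\,dt.
\end{equation}
This is the mean of $f$ under exponential distributions with the complex rates $\lambda_j(x_j)$. The function $f(t)e^{-\sum_j\sigma_jt_j}$ is square integrable, so the integral exists as a Fourier--Plancherel transform.

\begin{Thm}[duality]\label{dual}
Let $g$ be holomorphic on $\Omega$. The following are equivalent.

\textup{(a)} $g$ has an unbiased estimator with finite variance.

\textup{(b)} $\re g$ has an unbiased estimator with finite variance.

\textup{(c)} There is $f\in L^2(Q_0)$ such that $\tE_\eta[f]=g(\overline{\zeta_0}+i\eta)$ for all $\eta\in\gamma_0+\Gamma$.

In this case exactly one $f$ in \textup{(c)} has the form $\varphi(S)$. Let $U:=\F[\varphi(S)]$. Then $U$ and $\re U$ are the unique locally best estimators at $\zeta_0$ of $g$ and $\re g$, and
\[ \Var_0(U)=2\Var_0(\re U)=\tE_0\bigl[|\varphi(S)-g(\zeta_0)|^2\bigr]. \]
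\end{Thm}

The proof combines two classical devices: the Paley--Wiener isometry, and polarization as used for covariant symbols by Berezin \cite{Ber}. For $\zeta\in\Omega$, put $\theta_j:=a_j\cdot\zeta$ and $\eta(\zeta):=-i(\zeta-\overline{\zeta_0})$, so that $a_j\cdot\eta(\zeta)=\lambda_j(\theta_j)$. Define
\begin{equation}\label{kernels}
\ell_\zeta:=e^{-(\eta(\zeta)-\eta_0)\cdot S}\prod_{j=1}^n\frac{\lambda_j(\theta_j)}{2\sigma_j},
\qquad
k_\zeta(x):=\prod_{j=1}^n\frac{(\theta_j-\overline{\theta_j^0})(x_j-\theta_j^0)}{2i\sigma_j(x_j-\theta_j)}.
\end{equation}
Since $\re\eta(\zeta)=\gamma+\gamma_0$, the functions $|\ell_\zeta|$ are dominated, locally in $\zeta$, by an element of $L^2(Q_0)$. If $\zeta=\beta_0+i\gamma$, then $\ell_\zeta=dQ_{\gamma+\gamma_0}/dQ_0$.

\begin{Lem}\label{iso}
The map $\F:L^2(Q_0)\to L^2(P_0)$ is a linear isometry, and $\F[\overline{\ell_\zeta}]=\overline{k_\zeta}$. For $f\in L^2(Q_0)$ and $\zeta\in\Omega$,
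\begin{gather}
E_\zeta[\F f]=\tE_0[f\ell_\zeta]=E_0[(\F f)k_\zeta],\label{mean}\\
E_0[(\F f)^2]=(E_0[\F f])^2.\label{proper}
\end{gather}
\end{Lem}

\begin{proof}
The density of $P_0$ is $\prod_j\sigma_j/(\pi|\lambda_j(x_j)|^2)$. By Plancherel's theorem,
\[ E_0[|\F f|^2]=(2\pi)^n\prod_j\frac{\sigma_j}{\pi}\int|f(t)|^2e^{-2\sum_j\sigma_jt_j}\,dt=\tE_0[|f|^2]. \]
If $\re c_j>-\sigma_j$ for all $j$, then
\begin{equation}\label{expo}
\F[e^{-c\cdot t}](x)=\prod_j\frac{\lambda_j(x_j)}{\lambda_j(x_j)+c_j}.
\end{equation}
Take $c_j=\overline{\lambda_j(\theta_j)}-2\sigma_j$. Then $\lambda_j(x_j)+c_j=-i(x_j-\overline{\theta_j})$, and we obtain $\F[\overline{\ell_\zeta}]=\overline{k_\zeta}$. The second equality in \eqref{mean} follows from the isometry.

By the uniqueness of Laplace transforms, the functions $e^{-c\cdot t}$ with $c\in[0,\infty)^n$ span a dense subspace of $L^2(Q_0)$. For such $c$, each factor in \eqref{expo} is holomorphic near $\overline\HH$ and bounded on it. Hence \eqref{res} gives \eqref{proper} and the first equality in \eqref{mean} on that subspace. Both sides of each identity are continuous in $f$, because $dP_\zeta/dP_0$ is bounded.
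\end{proof}

The next lemma applies to arbitrary statistics.

\begin{Lem}\label{polar}
Let $V$ be integrable, and suppose that $E_\zeta[V]=g_1(\zeta)+\overline{g_2(\zeta)}$ with $g_1,g_2$ holomorphic on $\Omega$. Then
\[ E_0[Vk_\zeta]=g_1(\zeta)+\overline{g_2(\zeta_0)},\qquad\zeta\in\Omega. \]
\end{Lem}

\begin{proof}
For $\zeta,\omega\in\Omega$, let
\[ L_{\zeta,\omega}(x):=\prod_j\frac{(a_j\cdot\zeta-a_j\cdot\overline\omega)\,|x_j-\theta_j^0|^2}{2i\sigma_j(x_j-a_j\cdot\zeta)(x_j-a_j\cdot\overline\omega)}. \]
This is bounded in $x$, locally uniformly in $(\zeta,\omega)$. Therefore
\[ E_0[VL_{\zeta,\omega}]-g_1(\zeta)-\overline{g_2(\omega)} \]
is a holomorphic function of $(\zeta,\overline\omega)$ on a connected domain. It vanishes when $\omega=\zeta$, since $L_{\zeta,\zeta}=dP_\zeta/dP_0$. All its Taylor coefficients at $(\zeta_0,\overline{\zeta_0})$ are thus zero, and it vanishes identically. Finally, $L_{\zeta,\zeta_0}=k_\zeta$.
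\end{proof}

\begin{proof}[Proof of Theorem \ref{dual}]
Since $\F1=1$, we may assume that $g(\zeta_0)=0$. Let $\mathcal M$ be the image under $\F$ of the square integrable functions of $S$. It is a closed subspace of $L^2(P_0)$ containing every $\overline{k_\zeta}$. Let $\Pi$ be the orthogonal projection onto $\mathcal M$. By \eqref{mean},
\begin{equation}\label{proj}
E_\zeta[\Pi V]=E_0[(\Pi V)k_\zeta]=E_0[Vk_\zeta],\qquad V\in L^2(P_0).
\end{equation}

For $f\in L^2(Q_0)$, the function $\zeta\mapsto E_\zeta[\F f]=\tE_0[f\ell_\zeta]$ is holomorphic. At $\zeta=\overline{\zeta_0}+i\eta$ with $\eta\in\gamma_0+\Gamma$, its value is $\tE_\eta[f]$. These points form the set $\beta_0+i\Gamma$, which is a set of uniqueness for holomorphic functions on $\Omega$. Thus $f$ satisfies (c) if and only if $\F f$ is unbiased for $g$. In particular (c) implies (a), and clearly (a) implies (b). By the uniqueness of Laplace transforms, at most one function of $S$ satisfies (c). Hence $\mathcal M$ contains at most one unbiased estimator of $g$.

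Suppose that $V\in L^2(P_0)$ is unbiased for $\re g$. By \eqref{proj} and Lemma \ref{polar} with $g_1=g_2=g/2$, the statistic $U:=2\Pi V$ is unbiased for $g$. So (c) holds with a function $\varphi(S)$, and $U=\F[\varphi(S)]$ does not depend on $V$. By \eqref{proper} we have $E_0[U^2]=0$, and therefore
\[ E_0[(\re U)^2]=\tfrac12E_0[|U|^2]=\re E_0[(\Pi V)\overline U]=E_0[V\re U]. \]
It follows that $\Var_0(V)=\Var_0(\re U)+E_0[(V-\re U)^2]$.

Now suppose that $V\in L^2(P_0)$ is unbiased for $g$. Lemma \ref{polar} with $g_1=g$ and $g_2=0$ shows that $\Pi V$ is unbiased for $g$. Thus $\Pi V=U$, and $\Var_0(V)=\Var_0(U)+E_0[|V-U|^2]$. The value of $\Var_0(U)$ is given by the isometry.
\end{proof}

\section{Moments of unbiased estimators}

\begin{Thm}[moments]\label{mom}
\textup{(i)} No unbiased estimator of the vector $\beta$, or of the vector $\gamma$, has a finite moment of order $d_+$.

\textup{(ii)} Let $d\ge2$ and $w_j(x):=(1-ix_j)^{-(d-1)/d}$, with the principal branch. Then
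\[ L(x):=\Bigl(\sum_jw_j(x)a_ja_j^\top\Bigr)^{-1}\sum_jw_j(x)x_ja_j \]
is unbiased for $\zeta$ and has finite moments of every positive order less than $d$.
\end{Thm}

This determines the critical order whenever $d=d_+$, which covers all of Example \ref{ex}. We do not determine it when $d<d_+$. Least squares with complex weights in a sector were studied, for numerical purposes, in \cite{BV}.

\begin{proof}
(i) Put $m:=d_+$. Choose $v\ne0$ such that $Av\ge0$ and $Av$ has a support $I$ of size $m$. Suppose that $V\in L^m(P_0)$ is unbiased for $v\cdot\beta=\re(v\cdot\zeta)$ or for $v\cdot\gamma=\re(-iv\cdot\zeta)$. For $r\ge2$, let $\zeta_r:=\zeta_0+irv\in\Omega$. By Lemma \ref{polar},
\begin{equation}\label{grow}
\lim_{r\to\infty}r^{-1}\bigl|E_0[Vk_{\zeta_r}]\bigr|=|v|^2/2>0.
\end{equation}
The factors of $k_{\zeta_r}$ with $j\notin I$ equal $1$. For $j\in I$,
\[ |x_j-a_j\cdot\zeta_r|\ge\max\{|x_j-\theta_j^0|,\ r\,a_j\cdot v\}. \]
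Hence
\[ |k_{\zeta_r}(x)|\le C\prod_{j\in I}\min\{|x_j-\theta_j^0|,r\}. \]
The $q$-th moment of $\min\{|X_j-\theta_j^0|,r\}$ is $O(r^{q-1})$ for $q>1$, and $O(\log r)$ for $q=1$. Let $m'\in(1,\infty]$ be the exponent conjugate to $m$. Then $k_{\zeta_r}/r$ is bounded in $L^{m'}(P_0)$ and tends to $0$ in $L^1(P_0)$. Approximating $V$ in $L^m(P_0)$ by bounded functions, we get $r^{-1}E_0[Vk_{\zeta_r}]\to0$. This contradicts \eqref{grow}.

(ii) Let $z\in\overline\HH^{\,n}$ and $s:=(d-1)/d$. Arrange the numbers $r_j:=|1-iz_j|\ge\max\{1,|z_j|\}$ as $r_{(1)}\ge\dots\ge r_{(n)}$. Since $\re(1-iz_j)>0$, we have $\re w_j(z)\ge\cos(\pi s/2)r_j^{-s}$. By the definition of $d$, any $n-d+1$ of the $a_j$ span $\R^p$. So there is $c>0$, independent of $z$, such that
\[ \re\sum_jw_j(z)|a_j\cdot u|^2\ge c\,r_{(d)}^{-s}|u|^2,\qquad u\in\C^p. \]
Thus $L$ is holomorphic near $\overline\HH^{\,n}$. Since $|w_j(z)z_j|\le r_{(1)}^{1/d}$,
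\[ |L(z)|\le C\,r_{(1)}^{1/d}\,r_{(d)}^{(d-1)/d}\le C\prod_jr_j^{1/d}. \]
This gives the moments. It also allows us to apply \eqref{res} to one variable at a time, which yields $E_\zeta[L(X)]=L(A\zeta)=\zeta$.
\end{proof}

\section{Minimum variances for the regression coefficients}

Let $B$ be the density of the image of Lebesgue measure on $(0,\infty)^n$ under $t\mapsto A^\top t$. For $n>p$ and $s$ in the interior $K^\circ$ of $K$,
\[ B(s)=\det(A^\top A)^{-1/2}\operatorname{vol}_{n-p}\{t\in[0,\infty)^n:A^\top t=s\}>0. \]
This piecewise polynomial function is the cone spline of the design; see \cite{Dah}. Under $Q_\eta$, the density of $S$ is proportional to $e^{-\eta\cdot s}B(s)$.

\subsection{The least covariance matrix}

\begin{Thm}[least covariance]\label{GM}
Each of $\beta$ and $\gamma$ has an unbiased estimator with finite variance if and only if $d_+\ge3$. Assume that $d_+\ge3$, and let
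\[ \xi:=\nabla\log B(S)-\eta_0,\qquad J:=\tE_0[\xi\xi^\top], \]
so that $J$ is the Fisher information matrix for translations of the law of $S$ under $Q_0$. Then
\[ \widehat\beta+i\widehat\gamma:=\overline{\zeta_0}+i\,\F[\nabla\log B(S)] \]
is unbiased for $\zeta$, and
\[ \operatorname{Cov}_0(\widehat\beta,\widehat\gamma)=\frac12\begin{pmatrix}J&0\\0&J\end{pmatrix}. \]
For all $c,c'\in\R^p$, the unique locally best estimator of $c\cdot\beta+c'\cdot\gamma$ at $\zeta_0$ is $c\cdot\widehat\beta+c'\cdot\widehat\gamma$.
\end{Thm}

Estimating a natural parameter by the logarithmic derivative of the carrier is classical \cite{Hud}. The point to check here is the behavior at the boundary of $K$.

\begin{Lem}\label{ibp}
Let $d_+\ge3$ and $\eta\in\Gamma$. Then $\nabla\log B(S)\in L^2(Q_\eta)$. If $F\in C^1(K^\circ)$ satisfies $F(S)\in L^2(Q_\eta)$ and $\nabla F(S)\in L^1(Q_\eta)$, then
\[ \tE_\eta\bigl[F(S)(\nabla\log B(S)-\eta)\bigr]=-\tE_\eta[\nabla F(S)]. \]
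\end{Lem}

\begin{proof}
We have $n-p\ge d_+-1>0$. By the Brunn--Minkowski inequality, $B^{1/(n-p)}$ is concave on $K^\circ$. Let $\delta(s)$ be the distance from $s$ to $\partial K$. A positive concave function $f$ on $K^\circ$ is locally Lipschitz and satisfies $|\nabla f|\le f/\delta$ almost everywhere. Hence
\[ |\nabla\log B|\le(n-p)/\delta. \]
Now $\delta(s)=\min_v v\cdot s$, where $v$ runs over the unit inner normals to the facets of $K$. For each such $v$, the vector $Av$ is non-negative and has at least three positive coordinates. So $v\cdot S$ is at least a constant multiple of a gamma variable of shape $3$. Thus $\tE_\eta[\delta(S)^{-2}]<\infty$, which gives the first assertion.

Let $\chi_\epsilon:=\min\{1,(\delta/\epsilon-1)_+\}$ on $K$, and $\chi_\epsilon:=0$ elsewhere. The function $\chi_\epsilon(s)F(s)e^{-\eta\cdot s}B(s)$ belongs to $W^{1,1}(\R^p)$, so its gradient has integral zero. The term containing $\nabla\chi_\epsilon$ is bounded by a constant multiple of
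\[ \tE_\eta\bigl[|F(S)|\,\delta(S)^{-1}\mathbf 1_{\{\delta(S)\le2\epsilon\}}\bigr], \]
which tends to $0$ with $\epsilon$. Dominated convergence in the other terms gives the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{GM}]
The necessity of $d_+\ge3$ is contained in Theorem \ref{mom} (i). Let $d_+\ge3$. Lemma \ref{ibp} with $F=1$ gives $\tE_\eta[\nabla\log B(S)]=\eta$. We apply Theorem \ref{dual} with
\[ g(\zeta)=(c-ic')\cdot\zeta,\qquad\varphi(S)=(c-ic')\cdot\bigl(\overline{\zeta_0}+i\nabla\log B(S)\bigr). \]
Then $\re g=c\cdot\beta+c'\cdot\gamma$ and $\re U=c\cdot\widehat\beta+c'\cdot\widehat\gamma$. The variance of $\re U$ is
\[ \tfrac12\tE_0\bigl[|(c-ic')\cdot\xi|^2\bigr]=\tfrac12(c\cdot Jc+c'\cdot Jc'). \qedhere \]
\end{proof}

Theorem \ref{GM} concerns estimators that are unbiased on all of $\Omega$. It does not give the least local variance in a submodel with known or constant scale. However, the following bound holds there, and it applies in particular to ordinary regression with an intercept and i.i.d.\ Cauchy errors. Note that $J$ depends on $\gamma_0$ but not on $\beta_0$.

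\begin{Cor}[maximum risk]\label{minimax}
Let $d_+\ge3$ and $c\in\R^p$. Every real statistic $V$ satisfies
\[ \sup_{\beta\in\R^p}E_{\beta+i\gamma_0}\bigl[(V-c\cdot\beta)^2\bigr]\ge\tfrac12\,c\cdot Jc. \]
\end{Cor}

\begin{proof}
We use the Hunt--Stein averaging argument. Take $\beta_0=0$, and suppose that the supremum $R$ is finite. For $b\in\R^p$, let $\tau_bW(x):=W(x+Ab)-c\cdot b$. These are continuous affine maps of $L^2(P_0)$, and $\|\tau_bV\|^2\le R$ for all $b$. Let $W_k$ be the average of $\tau_bV$ over the ball $|b|\le k$. Then $\|W_k\|^2\le R$, and $\|\tau_bW_k-W_k\|\to0$ for each $b$. A weak limit point $W$ satisfies $\|W\|^2\le R$ and $\tau_bW=W$ for all $b$.

The odd part $(W(x)-W(-x))/2$ has the same two properties. It has mean zero under every $P_{i\gamma}$ by symmetry, so it is unbiased for $c\cdot\beta$ on $\Omega$. Theorem \ref{GM} now gives $R\ge c\cdot Jc/2$.
\end{proof}

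\subsection{Comparison with the Cram\'er--Rao bound}

Let
\[ \Lambda:=\sum_{j=1}^n\frac{a_ja_j^\top}{4\sigma_j^2},\qquad h_j:=\frac{a_j\cdot\Lambda^{-1}a_j}{4\sigma_j^2},\qquad h:=\max_jh_j. \]
If the $\sigma_j$ are equal, the $h_j$ are the usual leverages. The Fisher information of the Cauchy model at $\zeta_0$ is block diagonal, with the block $2\Lambda$ for each of $\beta$ and $\gamma$. The Cram\'er--Rao bound for $\beta$ is therefore $\Lambda^{-1}/2$, while the attainable bound is $J/2$. The corresponding normalized risks are $p$ and
\[ \tr(\Lambda J)=E_0\bigl[(\widehat\beta-\beta_0)\cdot2\Lambda(\widehat\beta-\beta_0)\bigr]. \]
The matrix $\Lambda$ is also the covariance of $S$ under $Q_0$. Thus the gap between the two bounds measures how far $S$ is from being Gaussian.

\begin{Thm}[leverage bounds]\label{lev}
\textup{(i)} If $d_+\ge3$, then $J\succeq\dfrac{n}{n-2}\Lambda^{-1}$.

\textup{(ii)} If $h<1/2$, then $d_+\ge3$ and
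\[ \frac{p}{1-2/n}\le\tr(\Lambda J)\le\frac{p}{1-2h}. \]
\end{Thm}

Both bounds are equalities for i.i.d.\ samples, by Theorem \ref{iid} below. Applying that computation to each group, we see that the upper bound is an equality in Example \ref{ex} (ii) for every $p$ and every $m\ge3$, where $h=1/m$.

To bound the Fisher information of a projection we use a vector field, following Artstein, Ball, Barthe and Naor \cite{ABBN}. We also use Tropp's consequence of Lieb's concavity theorem \cite[Lemma 3.4]{Tro}: independent random symmetric matrices $Y_j$ with finite $E[e^{Y_j}]$ satisfy
\begin{equation}\label{tropp}
E\Bigl[\tr\exp\sum_jY_j\Bigr]\le\tr\exp\sum_j\log E[e^{Y_j}].
\end{equation}

\begin{proof}
Write $E$ for $\tE_0$. The variables $Z_j:=2\sigma_jT_j$ are independent standard exponentials. Let $b_j:=\Lambda^{-1/2}a_j/(2\sigma_j)$, so that $\sum_jb_jb_j^\top=I$ and $|b_j|^2=h_j$. Put
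\[ S_*:=\Lambda^{-1/2}S=\sum_jZ_jb_j,\qquad\xi_*:=\Lambda^{1/2}\xi,\qquad J_*:=\Lambda^{1/2}J\Lambda^{1/2}. \]
When $d_+\ge3$, Lemma \ref{ibp} takes the form
\begin{equation}\label{score}
E[F(S_*)\xi_*]=-E[\nabla F(S_*)].
\end{equation}

(i) Let $e:=\Lambda^{1/2}\eta_0$. Then $e\cdot b_j=1$ for all $j$, and hence $e=\sum_jb_j=E[S_*]$ and $|e|^2=n$. The variable $N:=e\cdot S_*=\sum_jZ_j$ is gamma with shape $n\ge3$, and it is independent of $S_*/N$. Given $c\in\R^p$, write $c=c_\perp+\tau e$ with $c_\perp\cdot e=0$, and let
\[ F(s):=(n-1)\frac{c_\perp\cdot s-\tau(n-2)}{e\cdot s}. \]
The variable $c_\perp\cdot S_*/N$ has mean $0$ and variance $|c_\perp|^2/(n(n+1))$. Also, $E[N^{-1}]=1/(n-1)$ and $E[N^{-2}]=1/((n-1)(n-2))$. These facts give $E[\nabla F(S_*)]=c$ and
\[ \Var(F(S_*))=\frac{(n-1)^2}{n(n+1)}|c_\perp|^2+(n-2)\tau^2\le\frac{n-2}{n}|c|^2. \]
By \eqref{score} and the Cauchy--Schwarz inequality, $|c|^4\le\Var(F(S_*))\,c\cdot J_*c$. This proves (i).

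(ii) If $v\ne0$ were orthogonal to all but two of the $b_j$, we would have $|v|^2=\sum_j(b_j\cdot v)^2\le2h|v|^2<|v|^2$. Thus $d_+\ge d\ge3$, and the lower bound follows from (i). Let $M:=\sum_jZ_jb_jb_j^\top$, which is almost surely invertible. We prove the upper bound in two steps.

(1) We show that
\begin{equation}\label{JM}
c\cdot J_*c\le\tfrac12E\bigl[c\cdot(M^{-1}+M^{-2})c\bigr],\qquad c\in\R^p.
\end{equation}
Fix $\epsilon>0$, write $\partial_j$ for $\partial/\partial Z_j$, and put
\[ G:=(M+\epsilon I)^{-1},\quad v_j:=b_j\cdot Gc,\quad u_j:=Z_jv_j,\quad D:=\sum_j(u_j-\partial_ju_j). \]
These functions and their derivatives are smooth and of polynomial growth on $[0,\infty)^n$. For any such function $f$, integration by parts gives
\begin{equation}\label{stein}
E[f]=E[\partial_jf]\qquad\text{if $f=0$ on $\{Z_j=0\}$}.
\end{equation}
Applying this to $u_jf$ and summing over $j$, we obtain
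\begin{equation}\label{div}
E[Df]=E\Bigl[\sum_ku_k\partial_kf\Bigr].
\end{equation}
Take $f=F(S_*)$, where $F$ is smooth with compact support in $\Lambda^{-1/2}K^\circ$. As $\epsilon\to0$, the vector $\sum_ku_kb_k=MGc$ converges boundedly to $c$. So $E[DF(S_*)]\to-E[F(S_*)\,c\cdot\xi_*]$ by \eqref{score}. Such $F(S_*)$ are dense among the square integrable functions of $S_*$, and hence
\begin{equation}\label{JD}
c\cdot J_*c\le\liminf_{\epsilon\to0}E[D^2].
\end{equation}

The function $\sum_ku_k\partial_ku_j$ vanishes on $\{Z_j=0\}$. Using \eqref{div} with $f=D$, and then \eqref{stein} for this function, we get
\[ E[D^2]=E\Bigl[\sum_{j,k}(u_k\partial_ku_j-u_k\partial_k\partial_ju_j)\Bigr]=E\Bigl[\sum_{j,k}\partial_ju_k\,\partial_ku_j\Bigr]. \]
Let $R$ be the symmetric matrix with entries $R_{jk}:=\delta_{jk}-\sqrt{Z_jZ_k}\,b_j\cdot Gb_k$. The non-zero eigenvalues of $I-R$ are those of $MG$, so $0\preceq R\preceq I$. Since $\partial_ku_j=(\delta_{jk}-Z_j\,b_j\cdot Gb_k)v_k$,
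\[ \sum_{j,k}\partial_ju_k\,\partial_ku_j=\sum_{j,k}R_{jk}^2v_jv_k\le\sum_j(R^2)_{jj}v_j^2\le\sum_jR_{jj}v_j^2. \]
By \eqref{stein} again, $E[Z_jv_j^2]=E[\partial_j(Z_jv_j^2)]=E[(2R_{jj}-1)v_j^2]$. Therefore
\[ E[D^2]\le\tfrac12E\Bigl[\sum_j(Z_j+1)v_j^2\Bigr]=\tfrac12E\bigl[c\cdot(GMG+G^2)c\bigr]. \]
Now \eqref{JM} follows from \eqref{JD}, because $GMG\preceq M^{-1}$ and $G^2\preceq M^{-2}$.

(2) For $r>0$,
\[ \log E\bigl[e^{-rZ_jb_jb_j^\top}\bigr]=-\frac{\log(1+rh_j)}{h_j}\,b_jb_j^\top\preceq-\frac{\log(1+rh)}{h}\,b_jb_j^\top. \]
Hence \eqref{tropp} gives $E[\tr e^{-rM}]\le p(1+rh)^{-1/h}$. Integrating over $(0,\infty)$ against $dr$ and $r\,dr$, we find that
\[ E[\tr M^{-1}]\le\frac{p}{1-h},\qquad E[\tr M^{-2}]\le\frac{p}{(1-h)(1-2h)}. \]
The average of these two bounds is $p/(1-2h)$. Summing \eqref{JM} over an orthonormal basis completes the proof.
\end{proof}

\section{Point estimation from an i.i.d.\ Cauchy sample}

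We first recall the closest results on this problem. McCullagh \cite{McC} proved that the maximum likelihood estimator is unbiased for $n\ge3$, and found its exact density for $n=3,4$. Akaoka, Okamura and Otobe \cite[Theorems 4.2 and 4.4]{AOO} considered, for $\alpha\in\HH$, the means
\[ G_n^{(\alpha)}=\prod_{j=1}^n(X_j+\alpha)^{1/n}-\alpha,\qquad C_n^{(\alpha)}=\frac{\sum_jX_j/(X_j+\alpha)}{\sum_j1/(X_j+\alpha)}. \]
These are unbiased for $n\ge2$ and $n\ge3$ respectively, and $n\Var(C_n^{(\alpha)})\to4\sigma^2$ if $\alpha=-\overline\theta$. One-step estimators reach the Cram\'er--Rao bound asymptotically at every $\theta$ \cite{AOO2,KM}. For known scale, Cohen Freue \cite{CF} computed the Pitman estimator of $\mu$. Bondesson \cite{Bon} used Fourier analysis to study the existence of uniformly best unbiased estimators in location families.

In this section $X_1,\dots,X_n$ are i.i.d.\ with law $C(\theta)$, and the prescribed point is $\theta_0=\mu_0+\sigma_0i$. For $n\ge2$, the mean $G_n^{(\alpha)}$ has finite moments of every positive order less than $n$. By Theorem \ref{mom}, no unbiased estimator of $\mu$ or $\sigma$ has more.

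\subsection{Averages of weighted M\"obius means}

Let $dw$ be the uniform probability measure on the simplex $\Delta:=\{w\in[0,1]^n:\sum_jw_j=1\}$. For $\alpha\in\HH$, define
\[ D_n^{(\alpha)}:=\int_\Delta\frac{\sum_jw_jX_j/(X_j+\alpha)}{\sum_jw_j/(X_j+\alpha)}\,dw. \]
This is a Dirichlet average in the sense of Carlson \cite{Car}. Equivalently, it is the mean of $C_n^{(\alpha)}$ under Rubin's Bayesian bootstrap \cite{Rub}.

\begin{Thm}[location and scale]\label{iid}
For $n\le2$, neither $\mu$ nor $\sigma$ has an unbiased estimator with finite variance. Let $n\ge3$ and $\alpha=-\overline{\theta_0}$. Then $D_n^{(\alpha)}$, $\re D_n^{(\alpha)}$ and $\im D_n^{(\alpha)}$ are the unique locally best estimators of $\theta$, $\mu$ and $\sigma$ at $\theta_0$, and
\[ \Var_0\bigl(\re D_n^{(\alpha)}\bigr)=\Var_0\bigl(\im D_n^{(\alpha)}\bigr)=\frac{2\sigma_0^2}{n-2}. \]
If the observations are distinct, then, with the principal logarithm,
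\begin{equation}\label{closed}
D_n^{(\alpha)}=-\alpha-(n-1)\sum_{j=1}^n(X_j+\alpha)\log(X_j+\alpha)\prod_{k\ne j}\frac{X_k+\alpha}{X_k-X_j}.
\end{equation}
\end{Thm}

\begin{proof}
Here $d_+=n$ and $B(s)=s^{n-1}/(n-1)!$. Under $Q_0$, the variable $S$ is gamma with shape $n$ and rate $2\sigma_0$. For $n\ge3$, the information $J$ is the variance of $(n-1)/S$, which is $4\sigma_0^2/(n-2)$. By Theorem \ref{GM}, it remains to compute $-\alpha+i\F[(n-1)/S]$.

Write $\lambda_j=-i(X_j+\alpha)$, and let $Z_j$ be auxiliary independent standard exponentials. By \eqref{expo} and Fubini's theorem,
\[ \F[1/S]=\int_0^\infty\prod_j\frac{\lambda_j}{\lambda_j+r}\,dr=E_Z\Bigl[\Bigl(\sum_jZ_j/\lambda_j\Bigr)^{-1}\Bigr]. \]
The vector $Z/\sum_jZ_j$ is uniform on $\Delta$ and independent of $\sum_jZ_j$, whose reciprocal has mean $1/(n-1)$. Hence
\[ -\alpha+i\F[(n-1)/S]=-\alpha+\int_\Delta\Bigl(\sum_j\frac{w_j}{X_j+\alpha}\Bigr)^{-1}dw=D_n^{(\alpha)}. \]
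Partial fractions give
\[ \int_0^\infty\frac{dr}{\prod_j(\lambda_j+r)}=-\sum_j\frac{\log\lambda_j}{\prod_{k\ne j}(\lambda_k-\lambda_j)}. \]
The coefficients of the logarithms sum to zero. So we may replace $\log\lambda_j$ by $\log(X_j+\alpha)$, and \eqref{closed} follows.
\end{proof}

\begin{Rem}
(i) For $n\ge3$ and $\alpha=-\overline{\theta_0}$, the definition \eqref{defF} gives
\[ G_n^{(\alpha)}+\alpha=i\,\F\Bigl[\Gamma(1-1/n)^{-n}\prod_jT_j^{-1/n}\Bigr], \]
where $\Gamma(\cdot)$ is the gamma function. Thus the complex geometric mean corresponds to an ordinary unbiased estimator of an exponential rate. Conditioning that estimator on $S$ and transforming back produces $D_n^{(\alpha)}$.

(ii) Let $n\ge3$ and suppose that $\sigma$ is known. By Corollary \ref{minimax}, every estimator of $\mu$, including the Pitman estimator, has maximum mean squared error at least $2\sigma^2/(n-2)$.
\end{Rem}

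\subsection{General parametric functions}

For i.i.d.\ samples we can remove the restriction to holomorphic functions and their real parts. Let
\[ z_j:=\frac{X_j-\theta_0}{X_j-\overline{\theta_0}},\qquad\omega:=\frac{\theta-\theta_0}{\theta-\overline{\theta_0}}. \]
We say that $k\in\mathbb Z^n$ has \emph{type} $(r,s)$ if its positive coordinates sum to $r$ and its negative coordinates sum to $-s$. Let $N_{rs}$ be the number of such $k$, which is positive when $n\ge2$. Let $e_{rs}$ be the sum of the corresponding monomials $z^k=\prod_jz_j^{k_j}$.

\begin{Thm}[general functions]\label{all}
\textup{(i)} Let $n\ge2$. A function $\psi:\HH\to\C$ has an unbiased estimator with finite variance if and only if
\[ \psi(\theta)=\sum_{r,s\ge0}\psi_{rs}\,\omega^r\overline\omega^{\,s}\quad\text{with}\quad\sum_{r,s\ge0}\frac{|\psi_{rs}|^2}{N_{rs}}<\infty. \]
The unique locally best estimator at $\theta_0$ is then $\sum_{r,s}\psi_{rs}e_{rs}/N_{rs}$, and its variance at $\theta_0$ is $\sum_{(r,s)\ne(0,0)}|\psi_{rs}|^2/N_{rs}$.

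\textup{(ii)} Let $n\ge3$. An unbiased estimator that is locally best at every $\theta\in\HH$ is almost surely constant.
\end{Thm}

For holomorphic $\psi$, the sum in (i) is a squared weighted Bergman norm. That norm is known from the restriction of the Hardy space of the polydisc to the diagonal \cite{Rud,HO}.

\begin{proof}
(i) Under $P_0$, the vector $z$ is uniform on the torus. By \eqref{res}, $E_\theta[z^k]=\omega^r\overline\omega^{\,s}$ when $k$ has type $(r,s)$. So a statistic $V=\sum_k\widehat V(k)z^k\in L^2(P_0)$ satisfies
\begin{equation}\label{series}
E_\theta[V]=\sum_{r,s}\omega^r\overline\omega^{\,s}\sum_{k\text{ of type }(r,s)}\widehat V(k).
\end{equation}
The series converges absolutely for $|\omega|<1$ by the Cauchy--Schwarz inequality. Unbiasedness therefore means that each inner sum equals $\psi_{rs}$. Under these constraints, $\sum_k|\widehat V(k)|^2$ is smallest exactly when $\widehat V(k)=\psi_{rs}/N_{rs}$ for all $k$ of type $(r,s)$.

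(ii) Let $V$ be locally best everywhere. By (i), $\widehat V(k)$ depends only on the type of $k$; call it $t_{r,s}$. For $r\ge1$ and $s\ge0$, let
\[ k:=(r+1,0,-s,0,\dots,0),\qquad k':=(r,1,-s,0,\dots,0). \]
These have the same type, so $W:=z^k-z^{k'}$ is a bounded unbiased estimator of zero. Comparing $V$ with $V+\epsilon W$ for $\epsilon\in\C$, we get $E_\theta[V\overline W]=0$ for all $\theta$. Apply \eqref{series} to $V\overline W$ and take the coefficient of $\overline\omega$. With $\mathbf e_j$ the coordinate vectors, this gives $\sum_j\widehat V(k-\mathbf e_j)=\sum_j\widehat V(k'-\mathbf e_j)$, that is,
\[ t_{r,s}+(n-1)t_{r+1,s+1}=2t_{r,s}+(n-2)t_{r+1,s+1}. \]
Hence $t_{r,s}=t_{r+m,s+m}$ for all $m\ge0$. Square summability forces $t_{r,s}=0$ whenever $r\ge1$. The same argument for $\overline V$ gives $t_{r,s}=0$ whenever $s\ge1$. Thus $V$ is constant.
\end{proof}

\begin{thebibliography}{99}

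\bibitem{AOO} Y. Akaoka, K. Okamura and Y. Otobe, \emph{Limit theorems for quasi-arithmetic means of random variables with applications to point estimations for the Cauchy distribution}, arXiv:2104.06110.

\bibitem{AOO2} Y. Akaoka, K. Okamura and Y. Otobe, \emph{Bahadur efficiency of the maximum likelihood estimator and one-step estimator for quasi-arithmetic means of the Cauchy distribution}, arXiv:2104.06112.

\bibitem{ABBN} S. Artstein, K. Ball, F. Barthe and A. Naor, \emph{Solution of Shannon's problem on the monotonicity of entropy}, J. Amer. Math. Soc. \textbf{17} (2004), 975--982.

\bibitem{Bar} E. W. Barankin, \emph{Locally best unbiased estimates}, Ann. Math. Statist. \textbf{20} (1949), 477--501.

\bibitem{Ber} F. A. Berezin, \emph{Covariant and contravariant symbols of operators}, Math. USSR-Izv. \textbf{6} (1972), 1117--1151.

\bibitem{BV} E. Y. Bobrovnikova and S. A. Vavasis, \emph{A norm bound for projections with complex weights}, Linear Algebra Appl. \textbf{307} (2000), 69--75.

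\bibitem{Bon} L. Bondesson, \emph{Uniformly minimum variance estimation in location parameter families}, Ann. Statist. \textbf{3} (1975), 637--660.

\bibitem{Car} B. C. Carlson, \emph{Special functions of applied mathematics}, Academic Press, 1977.

\bibitem{CF} G. V. Cohen Freue, \emph{The Pitman estimator of the Cauchy location parameter}, J. Statist. Plann. Inference \textbf{137} (2007), 1900--1913.

\bibitem{Dah} W. Dahmen, \emph{On multivariate B-splines}, SIAM J. Numer. Anal. \textbf{17} (1980), 179--191.

\bibitem{HO} C. Horowitz and D. M. Oberlin, \emph{Restrictions of $H^p$ functions to the diagonal of $U^n$}, Indiana Univ. Math. J. \textbf{24} (1975), 767--772.

\bibitem{Hud} H. M. Hudson, \emph{A natural identity for exponential families with applications in multiparameter estimation}, Ann. Statist. \textbf{6} (1978), 473--484.

\bibitem{JSH} A. Jung, S. Schmutzhard and F. Hlawatsch, \emph{The RKHS approach to minimum variance estimation revisited: variance bounds, sufficient statistics, and exponential families}, arXiv:1210.6516.

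\bibitem{KM} S. Kato and P. McCullagh, \emph{Some properties of a Cauchy family on the sphere derived from the M\"obius transformations}, Bernoulli \textbf{26} (2020), 3224--3248.

\bibitem{KB} R. Koenker and G. Bassett, \emph{Robust tests for heteroscedasticity based on regression quantiles}, Econometrica \textbf{50} (1982), 43--61.

\bibitem{LC} E. L. Lehmann and G. Casella, \emph{Theory of point estimation}, 2nd ed., Springer, 1998.

\bibitem{McC} P. McCullagh, \emph{M\"obius transformation and Cauchy parameter estimation}, Ann. Statist. \textbf{24} (1996), 787--808.

\bibitem{Rub} D. B. Rubin, \emph{The Bayesian bootstrap}, Ann. Statist. \textbf{9} (1981), 130--134.

\bibitem{Rud} W. Rudin, \emph{Function theory in polydiscs}, Benjamin, 1969.

\bibitem{Ste} C. Stein, \emph{Unbiased estimates with minimum variance}, Ann. Math. Statist. \textbf{21} (1950), 406--415.

\bibitem{Tro} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012), 389--434.

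\end{thebibliography}

\end{document}
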